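# Partial linear single index models with distortion and unknown additive measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study partial linear single index models in which the response and the linear covariates are multiplied by unknown functions of an observed scalar confounder and then contaminated by additive errors. The errors have mean zero and an unknown law, and may depend on each other and on the true variables. The confounder is independent of the true variables and errors jointly, and the distorted variables have nonzero means. We show that the distortion can take the place of replicates or validation data. We give necessary and sufficient conditions on the distorting functions for identification of the slopes and, when the errors have all moments, of the whole law of bounded true variables. Under the first condition and regularity assumptions, a corrected least squares estimator of the slopes and the index is root-$n$ consistent and asymptotically normal. Under a uniform version of that condition, it selects sufficiently large slopes even when covariates far outnumber observations. Finally, for polynomial distortions and for almost every smooth distortion in a Gaussian sense, we estimate the law of bounded true variables under a moment growth condition on the errors. The rate equals the minimax rate for errors known to be independent and normal.

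**Keywords** Covariate adjusted · Differential measurement errors · Distorting function · Identification · Minimax rate · Single index · Variable selection

## 1 Introduction

The partial linear single index model (PLSiM) combines linear effects with a flexible function of one linear combination of covariates:

$$Y=X^\tau\beta_0+g_0(Z^\tau\theta_0)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1}$$

Here $\tau$ denotes transposition, $X\in R^p$ with $p\ge1$, $Z\in R^q$, and $\theta_0$ is a unit vector with positive first component. For directly observed data, see Carroll et al. (1997), Xia and Härdle (2006) and Liang et al. (2010).

Two kinds of contamination have been studied for such models. The first is an additive random error. Liang and Wang (2005) treated estimation in PLSiM, Liang and Li (2009) treated variable selection in partial linear models, and Loh and Wainwright (2012) treated high-dimensional linear models. These methods use errors unrelated to the true variables, with a covariance that is known or estimable from further data.

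The second is multiplication by unknown functions of an observed confounder $U$, such as body mass index (Şentürk and Müller 2005, 2006). Cui et al. (2009) and Delaigle et al. (2016) developed the nonlinear and nonparametric theory. Zhang et al. (2013), our starting point, studied estimation and variable selection for PLSiM. Zhang (2019) also allowed an additive function of $U$. In all these models the measurement is an exact function of the true value and $U$, so there is no random assay error.

We allow both kinds. Write $V=(V_0,\ldots,V_p)^\tau=(Y,X^\tau)^\tau$. We observe $n$ independent copies of $(W,Z,U)$, where

$$W_r=\psi_r(U)V_r+e_r\quad(0\le r\le p),\qquad U\perp\!\!\!\perp(V,e,Z), \tag{2}$$

$$E\psi_r(U)=1,\qquad Ee_r=0,\qquad \mu_r:=EV_r\ne0. \tag{3}$$

Taking $e=0$ gives the model of Zhang et al. (2013). We do not restrict the dependence between $e$ and $(V,Z)$. For example, the error in a covariate may be correlated with that covariate, with the other errors, and with the true response.

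Identification without side information usually rests on independent errors together with nonnormality, nonlinearity or symmetry (Schennach and Hu 2013; Delaigle and Hall 2016; Ben-Moshe 2021). Results for nonclassical errors typically use an instrument for the true covariate and restrict how the error relates to the response (Hu and Schennach 2008; Evdokimov and Zeleneev 2024). Neither approach applies to (2). In particular, $U$ is independent of $X$ and is not an instrument for it.

The information comes from the distortion. Put

$$\lambda(u)=(1/\psi_0(u),\ldots,1/\psi_p(u))^\tau .$$

Dividing $W_r$ by $\psi_r(U)$ gives $V_r+\lambda_r(U)e_r$. We therefore see the same population at different noise levels, and would like to extrapolate to level zero. The difficulty is that the available levels form a single unknown curve in $R^{p+1}$, which stays away from the origin.

We determine exactly when the extrapolation is possible, both for the law of $(V,Z)$ and for $\beta_0$. We then show that, under quantitative versions of these conditions, ignorance of the errors has no cost in convergence rates. One scalar confounder serves for all $p+1$ contaminated variables. As far as we know, these results are new even for linear regression.

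Several ideas come from earlier work. Extrapolation to zero noise underlies SIMEX (Cook and Stefanski 1994), where further noise of known law is simulated. With known $\psi_r$, a single equation of (2) is a random coefficient regression. Beran and Hall (1992) estimated such models through moments, and Gaillac and Gautier (2022) obtained rates for regressors with limited variation. Masten (2018) studied systems of equations and showed that common regressors can destroy identification of the joint coefficient law. Cuesta-Albertos et al. (2007) gave an algebraic condition for projections to determine an entire law. Our problem differs in that the regressors are unknown functions of one scalar and only the law of the true variables is sought. That law can be identified when the joint law with the errors is not.

Section 2 treats identification, Sect. 3 estimation of $(\beta_0,\theta_0)$, Sect. 4 variable selection, and Sect. 5 the law of the true variables. Conditions and proofs are in the Appendix.

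## 2 Identification

We assume (2), (3) and Condition (A1) throughout. In particular, $U\in[0,1]$ and the $\psi_r$ are positive and Lipschitz. They are identified, because

$$m_r(u):=E(W_r\mid U=u)=\mu_r\psi_r(u),\qquad EW_r=\mu_r .$$

We may thus fix $\psi$. A quantity is *identified* in a class of laws of $(V,e,Z)$ if any two members that give the same law of $(W,Z,U)$ give it the same value.

For a multi-index $a$, write $V^a=\prod_rV_r^{a_r}$ and $|a|=\sum_ra_r$. The binomial theorem gives

$$E\{W^ah(Z)\mid U\}=\sum_{b\le a}\binom ab\psi(U)^b\,E\{V^be^{a-b}h(Z)\}. \tag{4}$$

After division by $\psi(U)^a$, the right side is a polynomial in $\lambda(U)$ whose value at the origin is $E\{V^ah(Z)\}$. This suggests the following condition.

**(C)** Every real polynomial that vanishes on the curve $\lambda([0,1])$ also vanishes at the origin.

Equivalently, the origin belongs to the Zariski closure of the curve.

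**Theorem 1** *Among laws for which $(V,Z)$ is bounded and $e$ has moments of all orders, the law of $(V,Z)$ is identified if and only if* (C) *holds. If* (C) *fails, identification fails at every such law whose density is bounded away from zero on some ball. The second law can be chosen to have the same regression function $E(Y\mid X,Z)$.*

For the slopes, a condition on pairs is decisive.

**(P)** $\psi_r\psi_t\notin\operatorname{span}\{1,\psi_r,\psi_t\}$ whenever $0\le r<t\le p$.

**Theorem 2** *Among laws satisfying* (1) *for which $(V,e)$ has finite second moments and $E\operatorname{Cov}(X\mid Z)$ is positive definite, $\beta_0$ is identified if and only if* (P) *holds.*

*Remark 1* Condition (P) excludes exactly the relations $(\psi_r-c_1)(\psi_t-c_2)\equiv c_3$. It follows from (C), and it fails if any $\psi_r$ is constant. Nonconstant polynomial distortions, including those simulated by Zhang et al. (2013), satisfy (C): a rational function of $u$ that vanishes on an interval also has limit zero at infinity. For $\psi_r(u)\propto(1+u)^{k_r}$, linear independence of distinct powers shows that (C) holds if and only if $\sum_rb_rk_r\ne0$ for every nonzero multi-index $b$.

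*Remark 2* When $e=0$, nonzero means are unnecessary (Delaigle et al. 2016). Here they are needed. If $\mu_r=0$, replacing $(\psi_r,V_r,e_r)$ by

$$\big(c\psi_r+1-c,\ V_r/c,\ e_r+(1-1/c)V_r\big),\qquad 0<c<1,$$

changes the scale of $V_r$ and leaves the data unchanged. It also matters that the errors enter after the distortion. An error that is multiplied by $\psi_r(U)$ is part of $V_r$ in (2), and our method does not remove it.

## 3 Estimation and main results

### 3.1 Algorithm for estimation

By (4), conditional moments of $W$ are polynomials in its conditional means, and their leading coefficients are free of the errors. We estimate those coefficients and insert them in the least squares criterion. Let $\mathbb P_n$ denote the sample average, and set

$$L=\log(np),\qquad \kappa_n=n^{-2/3}L\log n,\qquad x_a(w)=(w^b)_{b\le a}.$$

*Step 1.* Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. For an observed variable $F$, let $\bar F_i$ be its average over the bin containing $U_i$. Put $\hat\mu=\mathbb P_nW$.

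*Step 2.* Take $F=W^ah(Z)$, where either $|a|=2$ and $h=1$, or $|a|=1$ and $h$ is arbitrary. Define

$$\hat\gamma=\arg\min_\gamma\Big[\mathbb P_n\{\bar F-\gamma^\tau x_a(\bar W)\}^2+\kappa_n|\gamma|^2\Big],\qquad \hat E\{V^ah(Z)\}=\hat\mu^a\hat\gamma_a. \tag{5}$$

The ridge term allows for collinear regressors, which occur when two variables share a distortion. Put $\hat Eh(Z)=\mathbb P_nh(Z)$, and extend $\hat E$ linearly to formal expressions

$$\mathcal Q=\sum_{|a|=2}c_aV^a+\sum_rV_rh_r(Z)+h(Z). \tag{6}$$

*Step 3.* Let $(\hat\beta,\hat\theta,\hat g)$ be a global minimizer of

$$\hat E\{Y-X^\tau\beta-g(Z^\tau\theta)\}^2 \tag{7}$$

subject to $\|\beta\|_1\le A$, $|\theta|=1$, $\theta_1\ge0$ and $\|g\|_{(3)}\le A$. Here $\|g\|_{(j)}=\max_{0\le i\le j}\|g^{(i)}\|_{L^\infty(R)}$, with weak derivatives, and $A$ is the constant in Sect. A.1.

A minimizer exists by compactness. The criterion need not be convex, and we do not study the cost of minimizing it.

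### 3.2 Asymptotic results for $\hat\beta$ and $\hat\theta$

Write $m=m(U)$, $H_a=E\{x_a(m)x_a(m)^\tau\}$, and $\iota_a$ for the unit vector that selects coordinate $a$. For $1\le|a|\le2$, Condition (P) implies that

$$H_av_a=\iota_a \tag{8}$$

has a solution; see Sect. A.4. For $F$ as in Step 2, write $E(F\mid U)=Q(m)$, where $Q(w)=\gamma^\tau x_a(w)$ and $\gamma$ has the smallest possible norm. Define

$$\begin{aligned}\ell\{V^ah(Z)\}={}&\mu^av_a^\tau x_a(m)\{F-Q(m)-\nabla Q(m)^\tau(W-m)\}\\&+E\{V^ah(Z)\}\sum_ra_r(W_r/\mu_r-1).\end{aligned} \tag{9}$$

Put $\ell\{h(Z)\}=h(Z)-Eh(Z)$, and extend $\ell$ linearly to (6).

Let $T=Z^\tau\theta_0$, $\xi(t)=E(X\mid T=t)$ and $\zeta(t)=E(Z\mid T=t)$. Let the columns of $R_0$ be an orthonormal basis of $\theta_0^\perp$, and put

$$S=\begin{pmatrix}X-\xi(T)\\ g_0'(T)R_0^\tau\{Z-\zeta(T)\}\end{pmatrix},\qquad \mathcal I=E(SS^\tau).$$

By (1), each component of $\varepsilon S$ has the form (6).

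**Theorem 3** *Let $p$ and $q$ be fixed, and assume* (P) *and Conditions* (A1)–(A4). *Then $\mathcal I$ is positive definite and*

$$\sqrt n\begin{pmatrix}\hat\beta-\beta_0\\ R_0^\tau(\hat\theta-\theta_0)\end{pmatrix}\xrightarrow{L}N\big(0,\ \mathcal I^{-1}\operatorname{Cov}\{\ell(\varepsilon S)\}\,\mathcal I^{-1}\big).$$

*Moreover, $\theta_0^\tau(\hat\theta-\theta_0)=O_P(n^{-1})$.*

*Remark 3* Thus the condition on $\psi$ that is necessary for identification already suffices for root-$n$ estimation. The variance depends on $v_a$, and can be large when a distortion is nearly constant or (P) nearly fails.

## 4 Variable selection for $\beta_0$

We now let $p$ and the underlying law vary with $n$, while $q$ and $A$ stay fixed. For the estimator of Sect. 3.1 and a threshold $t_n$, put

$$\mathcal A=\{r:\beta_{0,r}\ne0\},\qquad \mathcal A_n=\{r:|\hat\beta_r|>t_n\}.$$

**Theorem 4** *Assume Conditions* (A1)–(A3) *and* (A5), *and let $L\le n^{1/4}$. There is a constant $C$ such that, with probability tending to one,*

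$$|\hat\beta-\beta_0|^2\le C(L/n)^{1/2}.$$

*If also $(L/n)^{1/4}=o(t_n)$ and $\min_{r\in\mathcal A}|\beta_{0,r}|\ge2t_n$, then $P(\mathcal A_n=\mathcal A)\to1$.*

*Remark 4* For $p\ge n$, this bound has the order of the minimax squared error over an $\ell_1$ ball in linear regression without measurement errors (Raskutti et al. 2011). We assume no sparsity of the error covariance or of its cross-covariance with $V$. For fixed $p$, under the conditions of Theorem 3, any threshold with $t_n\to0$ and $\sqrt n\,t_n\to\infty$ gives consistent selection.

## 5 Estimation of the law of the true variables

Model (1) is not needed in this section, and $p,q$ are fixed. Let $\mathcal P$ be the set of laws $\nu$ of $(V,e,Z)$ such that

$$(V,Z)\in[-A,A]^{p+1+q},\quad Ee=0,\quad |EV_r|\ge1/A,\quad E|e|^j\le(Aj)^{Aj}\ \ (j\ge1).$$

We take $A$ sufficiently large in terms of $p$. For $\alpha>0$, define

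$$\varrho_\alpha(\nu,\nu')=\sup_f|E_\nu f(V,Z)-E_{\nu'}f(V,Z)|,$$

where $f$ ranges over the unit Hölder ball of order $\alpha$ on the cube. This compares only the laws of the true variables. For $\alpha=1$ it is equivalent to their Wasserstein distance $\mathsf W_1$.

### 5.1 A minimum distance estimator

Let $\check\mu_r$ be a point of $\{x:|x|\ge1/A\}$ nearest to $\hat\mu_r$, and put $\hat\psi_{ir}=\bar W_{ir}/\check\mu_r$. Given $\nu$, draw $(V,e,Z)$ from $\nu$ and an independent uniform index $I\in\{1,\ldots,n\}$. Let $\hat P_\nu$ be the law of

$$\big((\hat\psi_{Ir}V_r+e_r)_{r=0}^p,\ Z,\ U_I\big).$$

Choose $\hat\nu\in\mathcal P$ to minimize, within $1/n$, the $\mathsf W_1$ distance from $\hat P_\nu$ to the empirical law of the data. Restricting the search to a countable dense subset makes $\hat\nu$ measurable.

### 5.2 Theoretical properties

The cost of extrapolating polynomials of degree $J$ is

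$$B_J=\sup\big\{|P(0)|:\ \deg P\le J,\ E\{P(\lambda(U))^2\}\le1\big\}.$$

A linear functional on a finite-dimensional space is bounded by a seminorm exactly when it vanishes on the kernel of that seminorm. Hence (C) says that every $B_J$ is finite. Its quantitative version is

$$B_J\le J^{KJ}\quad\text{for some }K<\infty\text{ and all }J\ge2. \tag{10}$$

**Theorem 5** *Assume* (A1) *and let $\alpha>0$.*

(a) *There are constants $c,C>0$ such that, for all $n,J\ge2$,*

$$\sup_{\nu\in\mathcal P}E\varrho_\alpha(\hat\nu,\nu)\le CJ^{-\alpha}+B_JJ^{CJ}n^{-c}.$$

*In particular, the risk tends to zero under* (C). *Under* (10) *it is $O\{(\log\log n/\log n)^\alpha\}$.*

(b) *Suppose that $\psi$ is known and that $e$ is known to be $N(0,I)$ and independent of $(V,Z)$. For large $n$, every estimator has maximum risk at least $c(\log\log n/\log n)^\alpha$ over this subclass of $\mathcal P$.*

Under (10), therefore, unknown errors with unrestricted dependence on the true variables have the same minimax rate as known independent normal errors. The next result shows that (10) is typical, and that (C) alone guarantees no rate.

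**Theorem 6**

(a) *Condition* (10) *holds if the $\psi_r$ are nonconstant polynomials in one nonconstant Lipschitz function of $u$.*

(b) *Fix positive Lipschitz functions $\psi_r^0$, a number $\sigma>0$ and an integer $l\ge1$. Let $G_0,\ldots,G_p$ be independent $l$-fold integrated Brownian motions. Then* (10) *holds almost surely for $\psi_r\propto\psi_r^0\exp(\sigma G_r)$.*

(c) *Let $p=1$, $\alpha>0$ and $t_n\downarrow0$. There are analytic distortions satisfying* (C) *for which the minimax $\varrho_\alpha$ risk over $\mathcal P$ is not $O(t_n)$, even if they are known.*

## A Appendix

### A.1 Conditions

The constant $A>1$ is fixed.

(A1) $U$ has a density on $[0,1]$ with values in $[1/A,A]$. Each $\psi_r$ takes values in $[1/A,A]$ and has Lipschitz constant at most $A$. Also $|\mu_r|\ge1/A$. In Theorems 1 and 2, only $\mu_r\ne0$ is needed.

(A2) $|Z|\le A$, and $E[\exp\{(V_r^2+e_r^2)/A^2\}\mid Z]\le2$ for every $r$.

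(A3) Model (1) holds with $\|\beta_0\|_1<A$ and $\|g_0\|_{(3)}<A$. The eigenvalues of $E\operatorname{Cov}(X\mid Z)$ are at least $1/A$.

(A4) The support of $Z$ is convex with nonempty interior, and $g_0$ is not constant on the support of $T$. The components of $\xi$ and $\zeta$ have versions with finite $\|\cdot\|_{(2)}$.

(A5) For $1\le|a|\le2$, Eq. (8) has a solution with $|v_a|\le A$.

Condition (A2) restricts the tails of the errors and permits their dependence on $V$. Conditions (A3) and (A4) are smoothness and identifiability conditions on the model without errors. Condition (A5) is a uniform version of (P).

### A.2 Technical lemmas

Constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm. When $E$ or $\|\cdot\|$ is applied to an estimated function, the integration is over a new observation.

Call a class of functions of $Z$ *small* if it is uniformly bounded and its metric entropy in the supremum norm at radius $\epsilon$ is at most $C/\epsilon$. Functions $g(Z^\tau\theta)$ with $|\theta|=1$ and $\|g\|_{(1)}\le C$ form a small class. Sums and products of small classes are small. Below, $h$ ranges over a fixed small class.

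**Lemma 1** *Assume* (A1), (A2) *and $L\le n^{1/4}$. Let $D=(W_r,W_t,F)$, where $F=W_rW_t$ or $F=W_rh(Z)$. Put $d=E(D\mid U)$ and $\delta=n^{-1/3}L^{1/2}$. With probability tending to one,*

$$\max_i|\bar D_i-d_i|\le C\delta,$$

$$\begin{aligned}\mathbb P_n\Psi(\bar D)&=\mathbb P_n\{\Psi(d)+\nabla\Psi(d)^\tau(D-d)\}+O(\delta^2)\\&=E\Psi(d)+O\{(L/n)^{1/2}\},\end{aligned}$$

*uniformly in $r,t,h$ and in polynomials $\Psi$ of bounded degree and coefficients.*

*Proof* With probability tending to one, every bin contains at least $cn^{2/3}$ observations. Condition on the $U_i$ and put $\eta=D-d$. For fixed weights $|c_i|\le1$ on a set of $N\ge L$ indices,

$$\sup_h\Big|\sum_ic_i\eta_i\Big|\le C(NL)^{1/2} \tag{11}$$

with probability at least $1-(np)^{-3}$. For $W_r$ and $W_rW_t$ this is Bernstein's inequality. For $W_rh(Z)$, the increments have sub-Gaussian norm at most $C\sqrt N\|h-h'\|_\infty$, so Dudley's tail bound applies (Vershynin 2018, Theorem 8.1.6).

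By (4), $d$, $\Psi(d)$ and $G=\nabla\Psi(d)$ are polynomials in $\psi_r(U),\psi_t(U)$ of bounded degree and coefficients. In particular, they are uniformly Lipschitz in $U$. Apply (11) with three kinds of weights: bin indicators, the monomials in these polynomials, and those monomials minus their bin averages. The last weights are $O(n^{-1/3})$. There are $O(p^2n^{1/3})$ choices, so all these bounds hold together with probability tending to one.

The bin indicators give $|\bar\eta_i|\le C\delta$, which proves the first assertion. Taylor's formula then gives

$$\mathbb P_n\Psi(\bar D)=\mathbb P_n\{\Psi(d)+G^\tau(\bar D-d)\}+O(\delta^2).$$

Since bin averaging is an orthogonal projection,

$$\mathbb P_nG^\tau(D-\bar D)=\mathbb P_n(G-\bar G)^\tau(d-\bar d)+\mathbb P_n(G-\bar G)^\tau\eta=O(\delta^2).$$

This proves the expansion. The last equality follows from (11), Hoeffding's inequality for the monomials, and $\delta^2\le(L/n)^{1/2}$. □

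Define the *size* of an expression (6) as $\sum|c_a|+\sum\|h_r\|+\|h\|$.

**Lemma 2** *Assume the conditions of Lemma 1, and suppose that* (8) *has uniformly bounded solutions.*

(a) *With probability tending to one, $|(\hat E-E)\{V^ah(Z)\}|\le C(L/n)^{1/2}$, uniformly over the terms in Step 2 and the terms with $a=0$.*

*Now fix $p$ and the law of the data.*

(b) *For a fixed expression $\mathcal Q$ with bounded functions, $(\hat E-E)\mathcal Q=\mathbb P_n\ell(\mathcal Q)+o_P(n^{-1/2})$.*

(c) *Let $\mathcal Q_n$ be a random expression whose functions lie in a fixed small class. If its size is $O_P(t_n)$, where $n^{-1/3}\le t_n\le1$, then*

$$(\hat E-E)\mathcal Q_n=O_P(n^{-1/2}t_n^{1/2}+\kappa_n).$$

*If its size is $o_P(1)$, the difference is $o_P(n^{-1/2})$.*

*Proof* Suppress the index $a$ on $H,v,x$. Equation (4) supplies a bounded coefficient vector for $E(F\mid U)$ whose coordinate $a$ is $E\{V^ah(Z)\}/\mu^a$. Its projection onto the range of $H$ is the vector $\gamma$ of Sect. 3.2. By (8), the projection does not change coordinate $a$.

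Compare the criterion in (5) at $\hat\gamma$ and at $\gamma$. Lemma 1 gives

$$\mathbb P_n\{\bar F-\hat\gamma^\tau x(\bar W)\}^2+\kappa_n|\hat\gamma|^2\le C\delta^2+\kappa_n|\gamma|^2. \tag{12}$$

Hence $|\hat\gamma|^2\le|\gamma|^2+C/\log n$. Put

$$\hat H=\mathbb P_nx(\bar W)x(\bar W)^\tau,\qquad s=\mathbb P_nx(\bar W)\{\bar F-Q(\bar W)\}.$$

The normal equations are $\hat H(\hat\gamma-\gamma)=s-\kappa_n\hat\gamma$. Using (8), we obtain

$$\hat\gamma_a-\gamma_a=v^\tau s-\kappa_nv^\tau\hat\gamma-v^\tau(\hat H-H)(\hat\gamma-\gamma). \tag{13}$$

By Lemma 1, $s$, $\hat H-H$ and each $\hat\mu_r-\mu_r$ are $O\{(L/n)^{1/2}\}$, and

$$s=\mathbb P_nx(m)\{F-Q(m)-\nabla Q(m)^\tau(W-m)\}+O(\delta^2). \tag{14}$$

Since $\kappa_n=O\{(L/n)^{1/2}\}$, Eq. (13) proves (a) for $a\ne0$. Dudley's bound covers $a=0$.

Now fix the law. By (12) and Lemma 1, $(\hat\gamma-\gamma)^\tau\hat H(\hat\gamma-\gamma)=o_P(1)$, so $H(\hat\gamma-\gamma)=o_P(1)$. As $\gamma$ lies in the range of $H$, also $\gamma^\tau(\hat\gamma-\gamma)=o_P(1)$. Therefore

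$$|\hat\gamma-\gamma|^2=|\hat\gamma|^2-|\gamma|^2-2\gamma^\tau(\hat\gamma-\gamma)\le o_P(1).$$

The expansion in Lemma 1 gives $\hat H-H=O_P(n^{-1/2})$, and $\kappa_n=o(n^{-1/2})$. Equations (13) and (14), with a Taylor expansion of $\hat\mu^a$, prove (b).

For (c), the terms with $|a|=2$ contribute $O_P(n^{-1/2}t_n)$. If $|a|=1$, then $H$ is nonsingular, so $\hat\gamma-\gamma=O_P\{(L/n)^{1/2}\}$ uniformly in $h$. The remainder in (b) is then $O_P(\kappa_n)$ uniformly in $h$. Moreover, (9) equals $w(U)W_rh(Z)$, with $w$ fixed and bounded, plus finitely many fixed square integrable variables with coefficients $O(\|h\|)$.

It remains to bound the empirical processes of $w(U)W_rh(Z)$ and $h(Z)$ over $\|h\|\le t$. We use Lemma 3.4.3 of van der Vaart and Wellner (1996). For a class of Bernstein norm at most $t$ and bracketing integral $\mathcal J(t)$ in that norm, it bounds the expected supremum of $\sqrt n|\mathbb P_n-E|$ by

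$$C\mathcal J(t)\{1+\mathcal J(t)/(t^2\sqrt n)\}.$$

By (A2), our functions have Bernstein norm at most $C\|h\|$, and supremum norm nets give $\mathcal J(t)\le C\sqrt t$. The bound is thus $C\sqrt t$ for $t\ge n^{-1/3}$. This proves the first assertion of (c). For the second, let $t_n\to0$ sufficiently slowly. □

**Lemma 3** *Fix a cube $\mathcal K\subset R^k$, and let $P$ have degree at most $J$, where $J\ge1$.*

(a) *The sum of the absolute coefficients of $P$ is at most $C^J\|P\|_{L^2(\mathcal K)}$.*

(b) *If the largest absolute coefficient is one, then $\{x\in\mathcal K:|P(x)|\le\epsilon\}$ has volume at most $C\epsilon^{1/J}$.*

*Proof* Expand $P$ in products of normalized Legendre polynomials. There are at most $(J+1)^k$ terms, and each has coefficient sum at most $C^J$. This gives (a). For a measurable $\mathcal E\subset\mathcal K$, the inequality of Brudnyi and Ganzburg (1973) states that

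$$\sup_{\mathcal K}|P|\le\{4k\operatorname{vol}(\mathcal K)/\operatorname{vol}(\mathcal E)\}^J\sup_{\mathcal E}|P|.$$

Apply it to the sublevel set and use (a). □

### A.3 Proof of Theorem 1

Suppose that (C) holds and that two laws give the same observed law. Subtract their versions of (4), with $h(Z)=Z^c$, and divide by $\psi^a$. The resulting polynomial in $\lambda$ vanishes on the whole curve by continuity, and hence at the origin. The two laws therefore share all moments $E(V^aZ^c)$. Bounded laws are determined by their moments.

Conversely, let $P(x)=\sum_bc_bx^b$ have degree $J$, vanish on the curve, and satisfy $P(0)=1$. Take a smooth function $\chi(v,e,z)$ with integral one, supported in a ball where the density is bounded away from zero. With $a=(J+2,\ldots,J+2)$, put

$$\Delta=\sum_bc_b\,\partial_v^{a-b}\partial_e^b\chi.$$

Since $|a|\ge2$, the integral and first moments of $\Delta$ vanish. Adding a small multiple of $\Delta$ to the density thus gives another law in the class.

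Given $U=u$, the characteristic function of $(W,Z)$ at $(t,s)$ is that of $(V,e,Z)$ at $(\psi t,t,s)$, where $\psi t=(\psi_r(u)t_r)_r$. At this point the Fourier transform of the perturbation is

$$\widehat\Delta(\psi t,t,s)=(-\mathrm i)^{|a|}(\psi t)^aP(\lambda(u))\,\widehat\chi(\psi t,t,s)=0.$$

The observed law is therefore unchanged. On the other hand, $\int\Delta\,de=\partial_v^a\int\chi\,de$. This is nonzero, because its integral against $v^a$ is $(-1)^{|a|}a!$. So the law of $(V,Z)$ changes.

Finally, $a_0\ge2$, so $\int\Delta\,de$ integrates to zero against $dv_0$ and against $v_0\,dv_0$. Both the law of $(X,Z)$ and $E(Y\mid X,Z)$ are preserved. □

### A.4 Proof of Theorem 2

Assume (P). Each $\psi_r$ is continuous and nonconstant, so $1,\psi_r,\psi_r^2$ are linearly independent. Together with (P), this shows that $m^a$ is outside the span of $\{m^b:b\le a,\ b\ne a\}$ whenever $1\le|a|\le2$. Every null vector of $H_a$ thus has coordinate $a$ equal to zero, and (8) is solvable. By (4),

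$$E\{V^ah(Z)\}=\mu^aE\{v_a^\tau x_a(m)W^ah(Z)\}$$

for bounded $h$. This identifies $E(VV^\tau)$ and $E(V\mid Z)$, and hence

$$\beta_0=\{E\operatorname{Cov}(X\mid Z)\}^{-1}E\operatorname{Cov}(X,Y\mid Z).$$

Conversely, suppose that $\psi_r\psi_t=c_1\psi_r+c_2\psi_t+c_3$ for some $r<t$. Take $(V,e)$ normal and independent of $Z$, with means satisfying (3), nonsingular covariance, and all regression slopes nonzero. Add $\eta,-c_1\eta,-c_2\eta,-c_3\eta$, respectively, to

$$\operatorname{Cov}(V_r,V_t),\quad\operatorname{Cov}(V_r,e_t),\quad\operatorname{Cov}(e_r,V_t),\quad\operatorname{Cov}(e_r,e_t).$$

For small $\eta\ne0$ the covariance remains positive definite, and the conditional normal law of $W$ given $(U,Z)$ is unchanged. The old slope vector no longer solves $\operatorname{Cov}(X)\beta=\operatorname{Cov}(X,Y)$. Both laws satisfy (1) with a constant link. Adding the same centered function of $Z^\tau\theta_0$ to $Y$ in both gives an example with a nonconstant link. □

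### A.5 Proof of Theorem 3

Write $\hat T=Z^\tau\hat\theta$, $f_0=X^\tau\beta_0+g_0(T)$, $\hat f=X^\tau\hat\beta+\hat g(\hat T)$ and $\hat\varepsilon=Y-\hat f$. Every function of $Z$ to which Lemma 2 is applied below lies in a fixed small class.

*Step 3.1* Consistency. Minimization of (7) and $E(\varepsilon\mid X,Z)=0$ give

$$A^{-1}|\hat\beta-\beta_0|^2\le\|\hat f-f_0\|^2\le|(\hat E-E)(\hat\varepsilon^2-\varepsilon^2)|. \tag{15}$$

The first inequality follows by conditioning on $Z$. It implies that $\|\hat g(\hat T)-g_0(T)\|$ and the size of $\hat\varepsilon^2-\varepsilon^2$ are at most $C\|\hat f-f_0\|$. Lemma 2(c) with $t_n=1$ gives $\|\hat f-f_0\|=O_P(n^{-1/4})$. Applying it again with $t_n=n^{-1/4}$ gives

$$\|\hat f-f_0\|=O_P(\rho_n),\qquad\rho_n=n^{-5/16}. \tag{16}$$

Suppose that a feasible pair satisfies $g(Z^\tau\theta)=g_0(T)$ almost surely. By (A4), the support of $Z$ has an interior point where $g_0'\ne0$. Comparing gradients there shows that $\theta=\theta_0$, and then $g=g_0$ on the support of $T$. By the Arzelà–Ascoli theorem and (16), $\hat\theta\to\theta_0$ in probability. Likewise, $(\hat g,\hat g')\to(g_0,g_0')$ uniformly on that support, in probability.

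*Step 3.2* Separation of the parameters. Suppose that $(c_1^\tau,c_2^\tau)S=0$ almost surely. Conditioning on $Z$ gives $c_1=0$. On an open set, $c_2^\tau R_0^\tau z$ is then a function of $\theta_0^\tau z$, which forces $c_2=0$. Thus $\mathcal I$ is positive definite.

Let $\Delta$ stack $\hat\beta-\beta_0$ and $R_0^\tau\hat\theta$. On the unit sphere, $\theta_0^\tau(\hat\theta-\theta_0)=O_P(|\Delta|^2)$. Taylor's formula yields

$$\hat f-f_0=S^\tau\Delta+k_n(T)+o_P(|\Delta|)\quad\text{in }L^2, \tag{17}$$

for a function $k_n$ with $\|k_n(T)\|=o_P(1)$. The first two terms are orthogonal, since $E(S\mid T)=0$. By (16), $|\Delta|=O_P(\rho_n)$, and consequently $\|(\hat g-g_0)(\hat T)\|=O_P(\rho_n)$.

*Step 3.3* Variation of the link. We claim that

$$\hat E\{\hat\varepsilon\chi(\hat T)\}=o_P(n^{-1/2}) \tag{18}$$

for any possibly random $\chi$ with $\|\chi\|_{(2)}\le C$.

First let $0<\|\chi\|_{(3)}<\infty$. With $c=A-\|g_0\|_{(3)}$, both links $g_0\pm c\chi/\|\chi\|_{(3)}$ are feasible. Differentiate (7) along the segments from $\hat g$ to these links. This gives

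$$|\hat E\{\hat\varepsilon\chi(\hat T)\}|\le c^{-1}\|\chi\|_{(3)}\,|\hat E\{\hat\varepsilon(\hat g-g_0)(\hat T)\}|=\|\chi\|_{(3)}O_P(\rho_n^2).$$

In the last step, the expectation is $O_P(\rho_n^2)$ by the Cauchy–Schwarz inequality, and its estimation error is $O_P(\rho_n^2)$ by Lemma 2(c).

Now let $\|\chi\|_{(2)}\le C$. Convolve $\chi$ with a smooth, symmetric, compactly supported kernel of bandwidth $b=\rho_n^{1/3}$. The result $\chi_b$ satisfies $\|\chi_b\|_{(3)}\le C/b$ and $\|\chi-\chi_b\|_\infty\le Cb^2$. By the preceding bound, (16) and Lemma 2(c), the left side of (18) is

$$O_P(\rho_n^2/b+\rho_nb^2)+o_P(n^{-1/2}).$$

Since $\rho_n^{5/3}=n^{-25/48}$, the claim follows.

*Step 3.4* The estimating equation. Put $\hat R=(I-\hat\theta\hat\theta^\tau)R_0$ and

$$\hat S=\begin{pmatrix}X-\xi(\hat T)\\ \hat g'(\hat T)\hat R^\tau\{Z-\zeta(\hat T)\}\end{pmatrix}.$$

With probability tending to one, the inequality constraints on $\beta$ and $\theta$ are inactive. Then $\hat E(\hat\varepsilon X)=0$ and $\hat E\{\hat\varepsilon\hat g'(\hat T)\hat R^\tau Z\}=0$. Applying (18) to the components of $\xi$ and $\hat g'\hat R^\tau\zeta$ gives $\hat E(\hat\varepsilon\hat S)=o_P(n^{-1/2})$.

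Each component of $\hat\varepsilon\hat S-\varepsilon S$ has size $o_P(1)$. Lemma 2(b) and (c) therefore give

$$E\{(\hat f-f_0)\hat S\}=\mathbb P_n\ell(\varepsilon S)+o_P(n^{-1/2}).$$

Replacing $\hat T$ by $T$ in $\hat S$ changes it by $O_P(|\Delta|)$ and produces a vector with conditional mean zero given $T$. Hence $E\{k_n(T)\hat S\}=o_P(|\Delta|)$. By (17), the left side above equals $\mathcal I\Delta+o_P(|\Delta|)$. Thus

$$\Delta=\mathcal I^{-1}\mathbb P_n\ell(\varepsilon S)+o_P(n^{-1/2}).$$

The summands have mean zero and finite variance, so the central limit theorem completes the proof. □

### A.6 Proof of Theorem 4

For feasible $\beta$, the vector $(1,-\beta^\tau)$ has $\ell_1$ norm at most $1+A$. Expand the square in (7) and apply Lemma 2(a). With probability tending to one,

$$\sup_{\beta,\theta,g}\big|(\hat E-E)\{Y-X^\tau\beta-g(Z^\tau\theta)\}^2\big|\le C(L/n)^{1/2}.$$

Inequality (15) uses only (A3), and so gives the first assertion. Under the additional assumptions, $\max_r|\hat\beta_r-\beta_{0,r}|<t_n$ with probability tending to one. On this event $\mathcal A_n=\mathcal A$. □

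### A.7 Proof of Theorem 5

*Step 5.1* Fitting the observed law. Let $P_\nu$ be the law of $(W,Z,U)$ generated by $\nu$, the true distortions and the true law of $U$. Let $\nu_0$ be the true law of $(V,e,Z)$.

A bin with $N$ observations has an average with conditional variance at most $C/N$ and bias at most $Cn^{-1/3}$. Also $|\check\mu_r-\mu_r|\le2|\hat\mu_r-\mu_r|$. Hence $E\,\mathbb P_n|\hat\psi-\psi(U)|\le Cn^{-1/3}$. Coupling with the same $(V,e,Z)$ gives

$$\sup_{\nu\in\mathcal P}\mathsf W_1(\hat P_\nu,P_\nu)\le C\,\mathbb P_n|\hat\psi-\psi(U)|+C\,\mathsf W_1(\mathbb P_n,P_{\nu_0}).$$

In fixed dimension and with bounded third moments, the expected $\mathsf W_1$ error of the empirical law is at most $Cn^{-c}$ (Fournier and Guillin 2015, Theorem 1). By the definition of $\hat\nu$ and the triangle inequality,

$$\epsilon:=\mathsf W_1(P_{\hat\nu},P_{\nu_0})\quad\text{satisfies}\quad E\epsilon\le Cn^{-c}. \tag{19}$$

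*Step 5.2* Recovering moments. Hold the sample fixed. For multi-indices with $|a|+|b|\le J$, let $\Lambda(u)$ be the difference between the values of $E(W^aZ^b\mid U=u)$ under $P_{\hat\nu}$ and $P_{\nu_0}$. By (4) and the definition of $\mathcal P$, the supremum and the Lipschitz constant of $\Lambda$ are at most $J^{CJ}$. Thus $\Phi(w,z,u)=\Lambda(u)w^az^b$ satisfies

$$|\Phi(x)-\Phi(x')|\le J^{CJ}(1+|x|+|x'|)^J\min(1,|x-x'|).$$

An optimal coupling and the Cauchy–Schwarz inequality give

$$\|\Lambda(U)\|^2=\int\Phi\,d(P_{\hat\nu}-P_{\nu_0})\le J^{CJ}\epsilon^{1/2}.$$

Now $\Lambda/\psi^a$ is a polynomial in $\lambda$ of degree at most $J$, whose constant term is the difference of the true-variable moments. By the definition of $B_J$,

$$|(E_{\hat\nu}-E_{\nu_0})V^aZ^b|\le B_JJ^{CJ}\epsilon^{1/4}. \tag{20}$$

By Jackson's theorem, each function in the unit Hölder ball is within $CJ^{-\alpha}$, uniformly on the cube, of a polynomial of degree at most $J$. By Lemma 3(a), that polynomial has coefficient sum at most $C^J$. Equations (19) and (20) prove the risk bound in (a).

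Under (C), let $n\to\infty$ and then $J\to\infty$. Under (10), take $J=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small enough.

*Step 5.3* The lower bound. We match moments, as in the Gaussian mixture bounds of Wu and Yang (2020). Let $V_0=2+\cos\vartheta$, where $\vartheta$ has one of the densities $(1\pm\cos J\vartheta)/\pi$ on $[0,\pi]$. Give the other true variables the same admissible law in both cases, independently of $V_0$.

Take a nonzero smooth function $\chi\ge0$ supported in $(3/2,5/2)$. The test function

$$cJ^{-\alpha}\chi(v_0)\cos\{J\arccos(v_0-2)\}$$

shows that the two laws are at $\varrho_\alpha$ distance at least $c'J^{-\alpha}$ for large $J$.

The moments of $\cos\vartheta$ of order below $J$ agree under the two laws. Let $\varphi$ be the standard normal density. In the Hermite expansion

$$\varphi(x-s)=\varphi(x)\sum_js^j\mathrm{He}_j(x)/j!,$$

we have $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$. Given $U$, take $s=\psi_0(U)\cos\vartheta$, so that $|s|\le A$. The total variation distance for one observation is then at most $\sum_{j\ge J}A^j/\sqrt{j!}$.

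For $J=\lceil3\log n/\log\log n\rceil$ and large $n$, this is at most $1/(2n)$. The two sample laws are within $1/2$ in total variation, and Le Cam's two-point inequality proves (b). □

### A.8 Proof of Theorem 6

*Step 6.1* Polynomial distortions. Write $\psi_r=q_r\circ\omega$. Since $\omega$ is Lipschitz and the density of $U$ is bounded below, the law of $\omega(U)$ dominates a positive multiple of Lebesgue measure on its range. If $\deg P\le J$, then

$$P\{1/q_0(x),\ldots,1/q_p(x)\}\prod_rq_r(x)^J$$

is a polynomial of degree at most $J\sum_r\deg q_r$. Its coefficient of that degree is $P(0)$ times the $J$th power of the product of the leading coefficients of the $q_r$. Lemma 3(a) gives $|P(0)|\le C^J\|P(\lambda(U))\|$. Hence $B_J\le C^J$.

*Step 6.2* Random distortions. Rescaling the coordinates of $\lambda$ does not change $B_J$, so we may take $\lambda_r=\exp(-\sigma G_r)/\psi_r^0$. Put $k=p+1$. Almost surely the curve lies in $\mathcal K=[1/M,M]^k$ for some integer $M\ge2$. It suffices to work on this event for each fixed $M$.

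Fix $K>4k(k+1)(l+1/2)$, and set

$$D_J=\binom{J+k}{k},\qquad N=4JD_J,\qquad u_j=j/N,\qquad\epsilon=J^{-KJ}.$$

Given the Brownian paths up to $u_{j-1}$, the variables $G_r(u_j)$ are independent and normal, with variance $c_lN^{-2l-1}$. Hence the conditional density of $\lambda(u_j)$ on $\mathcal K$ is at most $CN^{k(l+1/2)}$.

Call a polynomial of degree at most $J$ *normalized* if its largest absolute coefficient is one. For a fixed normalized $P$, Lemma 3(b) and successive conditioning give, for large $J$,

$$\begin{aligned}&\Pr\{\lambda(u_j)\in\mathcal K\text{ and }|P(\lambda(u_j))|\le2\epsilon\text{ for }1\le j\le N\}\\&\qquad\le\{CN^{k(l+1/2)}J^{-K}\}^N\le J^{-3KN/4}=\epsilon^{3D_J}.\end{aligned}$$

The normalized polynomials have a net of radius $\epsilon/(D_JM^J)$ in the maximum norm on coefficients. For large $J$ it needs at most $(3D_JM^J/\epsilon)^{D_J}\le\epsilon^{-2D_J}$ elements. Passing to this net changes values on $\mathcal K$ by at most $\epsilon$.

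Therefore the probability that the curve lies in $\mathcal K$ and some normalized $P$ is bounded by $\epsilon$ along it is at most $\epsilon^{D_J}$. This is summable in $J$. By the Borel–Cantelli lemma, almost surely on our event and for all large $J$, every normalized $P$ satisfies

$$\sup_u|P(\lambda(u))|>\epsilon.$$

The function $P\circ\lambda$ has Lipschitz constant at most $C^J$, where $C$ now depends on the path. It thus exceeds $\epsilon/2$ in absolute value on an interval of length at least $\epsilon C^{-J}$, after enlarging $C$. It follows that $\|P(\lambda(U))\|^2\ge\epsilon^3C^{-J}$. Since $|P(0)|\le1$, we obtain $B_J\le C^JJ^{3KJ/2}$ for large $J$. The remaining $B_J$ are finite by monotonicity, so (10) holds.

*Step 6.3* Arbitrarily slow rates. Take $\psi_0\propto(1+u)^s$ and $\psi_1\propto(1+u)^{-1}$ with $s\in[1,2]$. By Remark 1, (C) holds exactly when $s$ is irrational. Let $\mathcal R_n(s)$ be the minimax risk when $s$ is known.

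For rational $s_0$, apply the construction of Sect. A.3 to the uniform law on $[1,2]^2\times[-1,1]^{2+q}$. Add independent $N(0,I)$ noise to $e$ in both resulting laws. This gives two members of $\mathcal P$, at some $\varrho_\alpha$ distance $\eta>0$, whose observed laws agree at $s_0$.

Both observed laws are continuous in $s$ in total variation. For each $n$, the two-point inequality therefore gives $\mathcal R_n(s)\ge\eta/4$ on a neighborhood of $s_0$. Since $t_n\to0$, for each integer $j$ the set

$$\{s:\mathcal R_n(s)>jt_n\text{ for some }n\ge j\}$$

contains a dense open set. By Baire's theorem, the intersection of these sets contains an irrational number. This proves (c). □
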